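\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\rs}{\rho_T^*}
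\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\title{On the cost of a finite horizon\\ in Schr\"odinger bridge generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the horizon $T$ of an Ornstein--Uhlenbeck reference process grows, a Schr\"odinger bridge model turns into an energy-based model. We ask how complex the difference between the Schr\"odinger log-potential and the limiting energy is when $T$ is finite. For a Gaussian source, possibly truncated, and a sub-Gaussian target on $\R^d$, the answer is governed by $\kappa\asymp de^{-4bT}$, where $b$ is the mean-reversion rate. A shallow network with $e^{\cO(\kappa)}\cO(\eps^{-8})$ neurons compensates for the finite horizon up to Kullback--Leibler error $\eps$, with no smoothness or structural assumptions on the target. Conversely, every class of corrections with pseudo-dimension below $e^{c\kappa}$ leaves a total variation error close to one on some Gaussian mixture. Corrections of polynomial size therefore exist if and only if $4bT\ge\log(d/\log d)-\cO(1)$. The number of samples needed to learn the correction obeys the same exponential law, up to a factor $bT$ in the exponent.
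\end{abstract}

\section{Introduction}

Schr\"odinger bridge models generate data by steering a simple diffusion towards a target distribution \cite{DeBortoli,Korotin}. Puchkin, Suchkov, Naumov, and Belomestny \cite{PSNB} take an Ornstein--Uhlenbeck process as the reference and learn the right log-potential by maximum likelihood. After an affine change of coordinates, their reference process is
\[
    \dd X_t^0=-bX_t^0\,\dd t+\sqrt{2b}\,\dd B_t,\qquad 0<t<T,
\]
where $B$ is a Brownian motion in $\R^d$. Its stationary density $\gamma$ is standard Gaussian. We put
\[
    r=e^{-bT},\qquad \tau=\frac{r}{1-r^2},
\]
so that the transition density $\mathsf q_T(\cdot\,|\,x)$ is that of $\cN(rx,(1-r^2)I_d)$. A source density $\rho_0$ and a log-potential $\varphi$ define a controlled process. The joint density of its endpoints and its terminal density are
\begin{equation}\label{eq:model}
    \pi^\varphi(x,y)=\frac{\rho_0(x)\,\mathsf q_T(y\,|\,x)\,e^{\varphi(y)}}{\int\mathsf q_T(z\,|\,x)\,e^{\varphi(z)}\,\dd z},
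    \qquad
    \rho_T^\varphi(y)=\int\pi^\varphi(x,y)\,\dd x.
\end{equation}
The Schr\"odinger log-potential $\varphi^*$ of a target density $\rs$ solves $\rho_T^{\varphi^*}=\rs$. We write $\pi^*=\pi^{\varphi^*}$.

The nested integrals in \eqref{eq:model} are expensive, so \cite{PSNB} propose a surrogate objective. As $bT\to\infty$, it becomes the negative log-likelihood of the energy-based model
\[
    \rho_\infty^f(y)=\frac{e^{f(y)}\gamma(y)}{\int e^{f(z)}\gamma(z)\,\dd z}.
\]
The ideal energy in this model is $f^*=\log(\rs/\gamma)$. We call
\[
    h^*=\varphi^*-f^*
\]
the \emph{horizon correction}. Up to scaling and a quadratic term, it is the dual potential of entropic optimal transport with cost $\|x-y\|^2/2$ and regularization $1/\tau$. It is the part of a bridge that has to be learned in addition to the density.

In a fixed dimension this part is harmless. The correction is smooth, which is why the rate in \cite{PSNB} matches the classical one. In high dimensions smoothness is of little use. Even when the log-density is represented by a small network, the correction is defined through a system of $d$-dimensional integral equations, and it has no evident reason to be simple. We therefore ask:
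\begin{quote}
\emph{How many parameters, and how many samples, does the horizon correction require, as a function of $d$ and $T$?}
\end{quote}

A natural guess is that the problem becomes easy at the mixing time $bT=\frac12\log d$. The guarantee for the surrogate in \cite[Proposition 2]{PSNB} carries the factor $\sqrt d\,e^{-bT}$, and even the endpoints of the stationary process share about $de^{-2bT}/2$ nats of information. We show that the transition occurs at half of this time, when the shared information is still of order $\sqrt d$.

\paragraph*{Contribution}
Let the target be sub-Gaussian with variance proxy one, let $\tau\le1/3$, and put $\kappa=\tau^4d\asymp de^{-4bT}$.
\begin{itemize}
    \item For each $N$ there is a shallow network $h$ with $N$ neurons such that
    \[
        \KL\big(\rs,\rho_T^{f^*+h}\big)\le 8e^{32\kappa}N^{-1/8}
    \]
    (Theorem~\ref{th:approx}). The same network also corrects approximations of $f^*$. Thus, for $bT\ge\frac14\log d$, an accurate energy-based model of polynomial size yields an accurate bridge of polynomial size, whatever structure the former exploits.
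    \item A correction with expected error $\eps$ can be learned from $n$ samples once $\log n\gtrsim bT(\kappa+\log(e/\eps))$ (Theorem~\ref{th:estimation}). This requires no assumptions that would make the density itself learnable.
    \item The dependence on $\kappa$ is unavoidable. With fewer than $e^{c\kappa}$ parameters or samples, the generated distribution is nearly singular to the target for some Gaussian mixture (Theorem~\ref{th:lower}). This locates the critical horizon for polynomial-size corrections up to an additive constant (Corollary~\ref{co:threshold}).
\end{itemize}

\paragraph*{Paper structure}
Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and notation. We state the results in Section~\ref{sec:main} and prove the three theorems in Sections~\ref{sec:approx_proof}--\ref{sec:lower_proof}. The appendices contain the proofs of the corollaries and the standard facts that we use.

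\section{Related work}\label{sec:related}

\paragraph*{Approximation of potentials}
The bounds of \cite{PSNB} are based on smoothness and treat $d$ as a constant. Belomestny et al.\ \cite{BNPS} estimate the ratio $\rs e^{-\varphi^*}=\gamma e^{-h^*}$, and their rate contains the factor $\log^d n$. Wang and Goldfeld \cite{WG} approximate entropic potentials of compactly supported measures by shallow networks. They obtain the error $N^{-1/2}$, multiplied by a dimension-dependent constant. Patarusau, Puchkin, and Yakovlev \cite{PPY} avoid the curse of dimensionality for noisy data on a linear subspace. In that model the potential splits into a low-dimensional part and an explicit quadratic. They require $bT$ to dominate the supremum of the normalized log-potential. Their bounds depend on the accuracy much more favourably than ours, whereas we need no splitting and only a logarithmic horizon.

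\paragraph*{Statistical guarantees}
The parametric rates for entropic optimal transport in \cite{Genevay,MNW} have dimension-dependent constants. The bounds of Rigollet and Stromme \cite{RS} are dimension-free, but they grow exponentially with the squared diameter of the supports divided by the regularization. For data of norm $\sqrt d$ this exponent is of order $\tau d$, while ours is $\tau^4d$ up to a logarithm. At $bT=\frac14\log d$ these two quantities are of order $d^{3/4}$ and $1$, respectively. Plug-in estimation of bridges is studied in \cite{PNW}. We know of no earlier upper or lower complexity bound at the scale $\tau^4d$.

\paragraph*{Long horizons}
Large-time limits of Schr\"odinger bridges are analysed in \cite{CT,Mulcahy}. In reward fine-tuning, the discrepancy between $\rho_T^f$ and the tilted distribution is known as the initial value function bias. Domingo-Enrich et al.\ \cite{DE} remove it by making the reference process memoryless. We keep the process and measure the cost of removing the bias through the potential.

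\paragraph*{Techniques}
The kernel $e^{\tau^2y^\top y'}$ and its Taylor truncations are familiar from the second moment method in detection \cite{IS} and from low-degree likelihood ratios \cite{KWB}. Our network is built by Maurey's sampling argument \cite{Barron} after a ridge regularization, in the spirit of \cite{Bach}. The lower bound uses the Gaussian case of Wang's Harnack inequality \cite{Wang}. It also uses the observation of Arora et al.\ \cite{Arora} that a class of low capacity cannot tell a distribution from a moderately large sample of it.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ refer to $L_2(\gamma)$, and $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to $L_2(\rs)$. The random vectors $X\sim\rho_0$, $Y,Y'\sim\rs$, and $Z\sim\gamma$ are independent. Densities are identified with the corresponding measures. The signs $\lesssim$ and $\asymp$ hide absolute constants only, and $\vee$, $\wedge$ stand for maximum and minimum.

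We use the Kullback--Leibler divergence $\KL(p,q)=\int p\log(p/q)$, the total variation distance $\TV\in[0,1]$, and the squared Hellinger distance $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. By data processing, $\KL(\rs,\rho_T^\varphi)\le\KL(\pi^*,\pi^\varphi)$. Our upper bounds hold for the couplings, and our lower bounds hold already for the terminal densities.

An \emph{energy} is a measurable $f:\R^d\to[-\infty,\infty)$ with $0<\int e^f\gamma<\infty$. For a class $\cH$ of real-valued measurable functions, $\Pdim(\cH)$ is the pseudo-dimension of $\cH$ with a free additive constant. That is, it is the largest $D$ for which there are points $y_i$ and levels $z_i$ such that the vector $(\mathbf 1\{h(y_i)+t>z_i\})_{i\le D}$ takes all $2^D$ values as $h\in\cH$ and $t\in\R$ vary. For ReLU networks with arbitrary real weights, it is at most polynomial in the number of weights \cite{BHLM}.

\section{Main results}\label{sec:main}

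\subsection{Assumptions}

\begin{As}\label{as:source}
The source density has mean zero and satisfies $\rho_0\le2\gamma$.
\end{As}

This covers the standard Gaussian source. It also covers its restriction to the centered ball of probability $0.9$, the truncation used in the experiments of \cite{PSNB}.

\begin{As}\label{as:target}
There is a positive definite matrix $V$ such that $\E e^{z^\top Y}\le e^{z^\top Vz/2}$ for all $z\in\R^d$.
\end{As}

In particular, the target is centered at the mean-reversion level. We do not require its density to be bounded or smooth. The upper bounds depend on the target only through
\[
    \lambda=\tau^2\|V\|
    \qquad\text{and}\qquad
    \kappa=\tau^4\,\|V\|\Tr V .
\]
Thus $\kappa=\tau^4d$ when $V=I_d$. In general, the effective rank $\Tr V/\|V\|$ takes the place of the dimension.

\begin{As}\label{as:horizon}
It holds that $\lambda\le1/9$.
\end{As}

For $V=I_d$ it is enough that $bT\ge1.2$.

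\subsection{Approximation of the horizon correction}

\begin{Th}\label{th:approx}
Grant Assumptions \ref{as:source}--\ref{as:horizon}. For every $N\in\N$ there are $c_1,\dots,c_N\in\R$ and $y_1,\dots,y_N\in\R^d$ with
\begin{equation}\label{eq:weights}
    \sum_{j=1}^N|c_j|\le4e^{30\kappa}N^{1/4},
    \qquad
    \max_{j\le N}\|y_j\|^2\le3\Tr V+8\|V\|\log(4N),
\end{equation}
such that the network
\begin{equation}\label{eq:network}
    h(y)=-\frac{r^2\tau^2}2\|y\|^2-\log\Big(N^{-1/8}\vee\sum_{j=1}^Nc_j\,e^{\tau^2y_j^\top y}\Big)
\end{equation}
satisfies, for every energy $f$ and every $\Lambda\ge1$,
\begin{equation}\label{eq:oracle}
    \KL\big(\pi^*,\pi^{f+h}\big)
    \le\KL\big(\rs,\rho_\infty^f\big)+\frac{8\Lambda e^{32\kappa}}{N^{1/8}}
    +4e^{8\kappa}N^{1/16}\Big(\int\big(\rho_\infty^f-\Lambda\rs\big)_+\Big)^{1/2}.
\end{equation}
\end{Th}

If $\rho_\infty^f\le\Lambda\rs$, the last term vanishes, and the bridge inherits the error of the energy-based model with leading constant one. No such condition is needed for a polynomial guarantee. Put $\Delta=\KL(\rs,\rho_\infty^f)$. Since $(t-2)_+\le2(t-1-\log t)$ for $t>0$, we have
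\begin{equation}\label{eq:excess_mass}
    \int\big(\rho_\infty^f-2\rs\big)_+\le2\Delta .
\end{equation}
For $0<\Delta\le1$, the choice $N=\lceil\Delta^{-8/3}\rceil$ therefore gives an error $\lesssim e^{32\kappa}\Delta^{1/3}$.

The fourth power of $\tau$ comes from the kernel $K(y,y')=e^{\tau^2y^\top y'}$. On the diagonal its exponent is of order $\tau^2d$, so the trace of the associated operator is enormous. For two independent observations the exponent is only of order $\tau^2\sqrt d$, and the Hilbert--Schmidt norm is $e^{\cO(\tau^4d)}$. We show that the solution of the nonlinear Schr\"odinger system is controlled at this smaller scale.

\subsection{Estimation of the horizon correction}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with density $\rs$. Introduce
\[
    L(x,y)=\exp\Big\{\tau x^\top y-\frac{\tau^2}2\|y\|^2\Big\}
    =\sum_{\nu\in\mathbb Z_+^d}\frac{(\tau y)^\nu}{\nu!}\,\mathrm{He}_\nu(x),
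\]
where $\mathrm{He}_\nu$ are the Hermite polynomials. Let $L_k$ be the part of this sum with $|\nu|\le k$. For $g\in L_1(\rho_0)$ put
\[
    \alpha_g=\frac{e^{-g}\rho_0}\gamma,\qquad
    W_g(y)=\langle\alpha_g,L(\cdot,y)\rangle_\gamma,\qquad
    W_{g,k}(y)=\langle\alpha_g,L_k(\cdot,y)\rangle_\gamma ,
\]
and let $\cG=\{g\in L_1(\rho_0):\|\alpha_g\|_\gamma\le2e^{30\kappa}\}$. The tuning parameters are
\[
    p=4\vee\frac1{2\sqrt\kappa},\qquad
    \vartheta=\frac{\log p}{\log(p/\lambda)},\qquad
    k=\Big\lfloor\frac{\log n}{\log(p/\lambda)}\Big\rfloor,\qquad
    \eta=n^{-\vartheta/4}.
\]
Let $\widehat g$ be a measurable choice of a function that minimizes, over $\cG$ and up to $1/n$, the truncated semi-dual objective
\[
    \widehat J(g)=\E g(X)+\frac1n\sum_{i=1}^n\log\big(\eta\vee W_{g,k}(Y_i)\big).
\]
Our estimate of the correction is $\widehat h(y)=-r^2\tau^2\|y\|^2/2-\log W_{\widehat g}(y)$.

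\begin{Th}\label{th:estimation}
Under Assumptions \ref{as:source}--\ref{as:horizon}, for every $n\in\N$,
\[
    \E\,\KL\big(\pi^*,\pi^{f^*+\widehat h}\big)\le13\,e^{38\kappa}\,n^{-\vartheta/4}.
\]
\end{Th}

The estimate does not use $f^*$, which enters only through the loss. This loss is the usual excess risk of the semi-dual problem, as in \cite[Theorem 3]{WG}.

For $V=I_d$ we have $1/\vartheta\lesssim bT$. Hence $\log n\gtrsim bT(\kappa+\log(e/\eps))$ suffices for an expected error $\eps\in(0,1)$. If $bT=\zeta\log d$ with a fixed $\zeta>1/4$, then $\kappa\to0$ and $\vartheta\to(4\zeta-1)/(8\zeta-1)$ as $d\to\infty$. The rate is then polynomial in $n$, uniformly in the dimension.

\subsection{Lower bounds and the critical horizon}

Let $\cM$ be the set of finite mixtures of centered Gaussian distributions whose covariance matrices lie between $I_d/4$ and $I_d/2$. These densities are smooth, obey two-sided Gaussian bounds, and satisfy Assumption~\ref{as:target} with $V=I_d$. If the denominator in \eqref{eq:model} is infinite with positive $\rho_0$-probability, we set the total variation error to one.

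\begin{Th}\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds for all $d$, $b$, $T$ and every source satisfying Assumption~\ref{as:source}. Put $Q=\exp\{c\,de^{-4bT}\}$.
\begin{itemize}
    \item[(a)] For every class $\cH$ with $\Pdim(\cH)\le Q$ there is $\rs\in\cM$ such that
    \[
        \inf_{h\in\cH}\TV\big(\rs,\rho_T^{f^*+h}\big)\ge1-C/Q .
    \]
    \item[(b)] For every real-valued estimate $\widehat h$ based on $n\le Q$ samples there is $\rs\in\cM$ such that
    \[
        \E\,\TV\big(\rs,\rho_T^{f^*+\widehat h}\big)\ge1-C/Q .
    \]
\end{itemize}
\end{Th}

The theorem applies to every architecture, and it supplies the exact energy $f^*$ free of charge. It bounds the cost of the correction alone: the hard mixtures themselves have exponentially many components. Together with the upper bounds, it gives the following thresholds.

\begin{Co}\label{co:threshold}
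Let $d\to\infty$, let $bT$ depend on $d$, and grant Assumption~\ref{as:source}. The suprema below are over all targets satisfying Assumption~\ref{as:target} with $V=I_d$.
\begin{itemize}
    \item[(i)] If $de^{-4bT}\to0$, then $\sup\KL(\rs,\rho_T^{f^*})\lesssim\sqrt d\,e^{-2bT}$ for all large $d$. If $de^{-4bT}\to\infty$, then $\sup\TV(\rs,\rho_T^{f^*})\to1$.
    \item[(ii)] Classes $\cH^{(d)}$ with $\Pdim(\cH^{(d)})=d^{\cO(1)}$ and $\sup\inf_{h\in\cH^{(d)}}\KL(\rs,\rho_T^{f^*+h})\to0$ exist if and only if $de^{-4bT}=\cO(\log d)$.
\end{itemize}
\end{Co}

Finally, we return to the maximum likelihood estimator of \cite{PSNB}. From the horizon $bT=\frac14\log d$ on, it can exploit any class of energies, for example quantized networks of any architecture, at a cost polynomial in $d$.

\begin{Co}\label{co:erm}
Grant Assumptions \ref{as:source}--\ref{as:horizon} with $V=I_d$, and let $\kappa\lesssim1$ and $n\ge d$. There is a finite class $\cH$ of networks \eqref{eq:network}, independent of the target, with the following property. For every finite class $\cF$ of energies, a maximizer $\widehat\varphi$ of $\sum_i\log\rho_T^\varphi(Y_i)$ over $\cF+\cH$ satisfies
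\[
    \E\,\mathsf H^2\big(\rs,\rho_T^{\widehat\varphi}\big)
    \lesssim\min_{f\in\cF}\KL\big(\rs,\rho_\infty^f\big)^{1/3}+\frac{\log|\cF|}n+\Big(\frac dn\Big)^{1/9}\log(en).
\]
\end{Co}

We have not optimized the constants or the powers of $N$ and $n$, and we make no claim about running time. We do not know whether the factor $bT$ between Theorems~\ref{th:estimation} and~\ref{th:lower}(b) can be removed.

\section{Proof of Theorem \ref{th:approx}}\label{sec:approx_proof}

For a positive function $w$, put $h_w(y)=-r^2\tau^2\|y\|^2/2-\log w(y)$. The identity $(1-r^2)^{-1}=1+\tau^2-r^2\tau^2$ shows that, as a function of $y$,
\begin{equation}\label{eq:conditional}
    \pi^{f+h_w}(y\,|\,x)\ \propto\ \rho_\infty^f(y)\,L(x,y)/w(y).
\end{equation}
We will also use the Gaussian integrals
\[
    \int L(x,y)\gamma(x)\,\dd x=1,
    \qquad
    \langle L(\cdot,y),L(\cdot,y')\rangle_\gamma=e^{\tau^2y^\top y'}=K(y,y').
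\]

\step{Step 1: a priori bounds on the potentials.}
We show that
\begin{equation}\label{eq:pistar}
    \pi^*(x,y)=\rho_0(x)\,\rs(y)\,L(x,y)\,e^{-u(x)}/W(y),\qquad W=W_u,
\end{equation}
for a function $u\in L_1(\rho_0)$ such that $\E u(Z)=0$ and
\begin{equation}\label{eq:apriori}
    \E e^{tu(Z)}\le e^{15t^2\kappa}\ \ \text{for }|t|\le2,
    \qquad
    \|\alpha_u\|_\gamma\le A:=2e^{30\kappa},
    \qquad
    \E\frac1{W(Y)}\le e^{15\kappa}.
\end{equation}

By Lemma~\ref{lem:facts}(i), $\pi^*(x,y)=\rho_0(x)\rs(y)e^{\tau x^\top y-u(x)-v(y)}$ with integrable $u$ and $v$. We choose the versions for which the marginal constraints
\[
    u(x)=\log\E e^{\tau x^\top Y-v(Y)},\qquad v(y)=\log\E e^{\tau X^\top y-u(X)}
\]
hold everywhere. Then \eqref{eq:pistar} holds with $W(y)=e^{v(y)-\tau^2\|y\|^2/2}$.

Let $\bar u=\E u(X)$ and $\bar v=\E v(Y)$. Both marginals are centered, so Jensen's inequality gives $u\ge-\bar v$ and $v\ge-\bar u$. The latter bound and Assumption~\ref{as:target} give $u(x)\le\bar u+\tau^2x^\top Vx/2$. In particular, $u$ is a finite log-Laplace transform, so it is smooth and convex. Jensen's inequality under $\pi^*$ yields
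\[
    \bar u+\bar v-\frac{\tau^2}2\E X^\top VX\le\log\E e^{\tau X^\top Y-\tau^2X^\top VX/2}\le0 .
\]
Since $\E X^\top VX\le2\Tr V$ by Assumption~\ref{as:source}, we obtain
\[
    0\le u(x)+\bar v\le\tau^2\big(\Tr V+x^\top Vx/2\big)\qquad\text{for all }x\in\R^d.
\]

These bounds allow $u$ to oscillate at the scale $\tau^2\Tr V$, but convexity turns them into a much better bound on the gradient. For a unit vector $z$ and $s>0$,
\[
    s\,z^\top\nabla u(x)\le u(x+sz)-u(x)\le\tau^2\big(\Tr V+x^\top Vx+s^2\|V\|\big).
\]
Optimizing over $z$ and $s$ gives $\|\nabla u(x)\|^2\le4\kappa+4\lambda\tau^2x^\top Vx$.

We shift $u$ and $v$ by opposite constants so that $\E u(Z)=0$. For $|t|\le2$ we have $5t^2\lambda^2\le1/4$, and Lemmas~\ref{lem:facts}(ii) and~\ref{lem:moments} imply
\[
    \E e^{tu(Z)}\le e^{5t^2\kappa}\,\E e^{5t^2\lambda\tau^2Z^\top VZ}\le e^{15t^2\kappa}.
\]
The case $t=-2$ gives the bound on $\|\alpha_u\|_\gamma$. Finally, $e^{u(x)}=\E[L(x,Y)/W(Y)]$ for all $x$. Integrating this against $\gamma$ gives $\E[1/W(Y)]=\E e^{u(Z)}$, which completes the proof of \eqref{eq:apriori}.

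\step{Step 2: approximation of $W$.}
Put $H^2=\E K(Y,Y')^2$. By Jensen's inequality and Lemma~\ref{lem:moments}, $1\le H\le e^{2\kappa}$. Let $\cK$ be the integral operator with kernel $K$ on $L_2(\rs)$. By Lemma~\ref{lem:gram}, $\cK$ is positive semidefinite, $W\in L_2(\rs)$, and
\[
    \langle\beta,W\rangle_*\le A\,\langle\beta,\cK\beta\rangle_*^{1/2}\le A^2/4+\langle\beta,\cK\beta\rangle_*
    \qquad\text{for all }\beta\in L_2(\rs).
\]
Take $\beta=(\cK+N^{-1/2})^{-1}W$. The left-hand side then equals $\langle\beta,\cK\beta\rangle_*+N^{-1/2}\|\beta\|_*^2$. Therefore
\[
    \|\beta\|_*\le AN^{1/4}/2,
    \qquad
    \|W-\cK\beta\|_*=N^{-1/2}\|\beta\|_*\le AN^{-1/4}/2 .
\]

Draw $y_1,\dots,y_N$ independently from the density $\|K(\cdot,y)\|_*^2\,\rs(y)/H^2$, and put
\[
    c_j=\frac{H^2\beta(y_j)}{N\|K(\cdot,y_j)\|_*^2},
    \qquad
    \widetilde W=\sum_{j=1}^Nc_jK(\cdot,y_j).
\]
Then $\widetilde W$ is an average of $N$ i.i.d.\ elements of $L_2(\rs)$ with mean $\cK\beta$ and second moment $H^2\|\beta\|_*^2$. Hence
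\[
    \E\|\widetilde W-\cK\beta\|_*^2\le H^2\|\beta\|_*^2/N,
    \qquad
    \E\sum_j|c_j|\le\|\beta\|_* .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:moments} also give
\[
    \E e^{\|y_j\|^2/(8\|V\|)}
    \le\big(\E K(Y,Y')^4\big)^{1/2}\big(\E e^{\|Y\|^2/(4\|V\|)}\big)^{1/2}
    \le\exp\Big\{8\kappa+\frac{\Tr V}{4\|V\|}\Big\}
    \le\exp\Big\{\frac{3\Tr V}{8\|V\|}\Big\}.
\]
We apply Markov's inequality three times, with failure probability $1/4$ each. This produces a realization that satisfies \eqref{eq:weights} and $\|\widetilde W-\cK\beta\|_*\le HAN^{-1/4}$. For this realization,
\begin{equation}\label{eq:L1}
    \E\big|\widetilde W(Y)-W(Y)\big|\le\|\widetilde W-W\|_*\le3e^{32\kappa}N^{-1/4}.
\end{equation}

\step{Step 3: relative error.}
Let $\eta=N^{-1/8}$, $w=\eta\vee\widetilde W$, and $U=W/w$. The network \eqref{eq:network} is $h=h_w$. We claim that
\[
    |U-1|\vee|\log U|\le|\widetilde W-W|/\eta+\eta/W .
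\]
If $W\ge\eta$, this follows from $|w-W|\le|\widetilde W-W|$ and $w\wedge W\ge\eta$. If $W<\eta$, then $U<1$, so $|U-1|\le|\log U|=\log(w/\eta)+\log(\eta/W)$, and we use $w-\eta\le|\widetilde W-W|$. By \eqref{eq:apriori} and \eqref{eq:L1},
\begin{equation}\label{eq:U}
    \E\big[\,|U(Y)-1|\vee|\log U(Y)|\,\big]\le4e^{32\kappa}\eta .
\end{equation}

\step{Step 4: final bound.}
We may assume that $\KL(\rs,\rho_\infty^f)<\infty$. Split $\rho_\infty^f=\mu_1+\mu_2$, where $\mu_1=\rho_\infty^f\wedge\Lambda\rs$, and put
\[
    S_i(x)=e^{-u(x)}\int\frac{L(x,y)}{w(y)}\,\mu_i(y)\,\dd y,\qquad i=1,2 .
\]
By \eqref{eq:conditional} and \eqref{eq:pistar},
\begin{equation}\label{eq:KL_identity}
    \KL\big(\pi^*,\pi^{f+h_w}\big)=\KL\big(\rs,\rho_\infty^f\big)-\E\log U(Y)+\E\log\big(S_1(X)+S_2(X)\big).
\end{equation}
We bound the last term using $\log(S_1+S_2)\le2(\sqrt{S_1+S_2}-1)\le S_1-1+2\sqrt{S_2}$. Since $\E[e^{-u(X)}L(X,y)]=W(y)$,
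\[
    \E S_1(X)=\int U\mu_1\le1+\Lambda\,\E|U(Y)-1| .
\]
Assumption~\ref{as:source}, the Cauchy--Schwarz inequality, and $w\ge\eta$ give
\[
    \E\sqrt{S_2(X)}\le2\,\E\sqrt{S_2(Z)}\le2\Big(\E e^{-u(Z)}\cdot\frac1\eta\int\mu_2\Big)^{1/2}\le2e^{8\kappa}N^{1/16}\Big(\int\mu_2\Big)^{1/2}.
\]
These two bounds also show that $\pi^{f+h}$ is well defined. Substituting them and \eqref{eq:U} into \eqref{eq:KL_identity} proves \eqref{eq:oracle}.
\myendproof

\section{Proof of Theorem \ref{th:estimation}}

We keep $u$, $W$, and $A$ from Section~\ref{sec:approx_proof}, while now $\eta=n^{-\vartheta/4}$. Note that $u\in\cG$ by \eqref{eq:apriori}.

\step{Step 1: reduction to the semi-dual risk.}
For $g\in\cG$ let $J(g)=\E g(X)+\E\log W_g(Y)$. This is finite: $W_g\in L_2(\rs)$ by Lemma~\ref{lem:gram}, and $\log W_g(y)\ge-\E g(X)-\tau^2\|y\|^2/2$ by Jensen's inequality. The function
\[
    \check\pi_g(x,y)=\rho_0(x)\,\rs(y)\,L(x,y)\,e^{-g(x)}/W_g(y)
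\]
is a probability density, and $\KL(\pi^*,\check\pi_g)=J(g)-J(u)$ by \eqref{eq:pistar}. By \eqref{eq:conditional}, $\pi^{f^*+\widehat h}$ and $\check\pi_{\widehat g}$ have the same conditional law of $y$ given $x$. The $x$-marginal of $\pi^{f^*+\widehat h}$ is that of $\pi^*$. The chain rule therefore gives
\begin{equation}\label{eq:semidual}
    \KL\big(\pi^*,\pi^{f^*+\widehat h}\big)\le J(\widehat g)-J(u).
\end{equation}

\step{Step 2: truncation bias.}
Write $s=\tau^2y^\top y'$. By orthogonality of the Hermite polynomials, the Gram kernel of the family $L_k(\cdot,y)$ is $K_k=\sum_{j\le k}s^j/j!$, and that of $(L-L_k)(\cdot,y)$ is $K-K_k$. Both are dominated by $e^{|s|}\le K+K^{-1}$, so both are square integrable. Moreover,
\[
    |K-K_k|\le\sum_{j>k}\frac{|s|^j}{j!}\le p^{-(k+1)}e^{p|s|}\le n^{-\vartheta}\big(K^p+K^{-p}\big).
\]
Since $\kappa\ge\lambda^2$, we have $p\le1/(2\lambda)$. Also $p^2\kappa\le16\kappa+1/4$. Lemmas~\ref{lem:moments} and~\ref{lem:gram} now yield
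\[
    \sup_{g\in\cG}\E\big|W_g(Y)-W_{g,k}(Y)\big|\le A\big(2n^{-\vartheta}e^{p^2\kappa}\big)^{1/2}\le3.5\,e^{38\kappa}\eta^2 .
\]
For a fixed $g$, let $J_k(g)=\E\widehat J(g)$. The map $t\mapsto\log(\eta\vee t)$ is $\eta^{-1}$-Lipschitz, and $0\le\log(\eta\vee t)-\log t\le\eta/t$ for $t>0$. Together with \eqref{eq:apriori}, this shows that for all $g\in\cG$
\begin{equation}\label{eq:bias}
    J(g)-J(u)\le J_k(g)-J_k(u)+7e^{38\kappa}\eta+e^{15\kappa}\eta .
\end{equation}

\step{Step 3: stochastic error.}
Truncation makes the trace of the kernel small. By Lemma~\ref{lem:moments} and the choice of $k$,
\[
    \E K_k(Y,Y)\le\lambda^{-k}\,\E e^{\lambda\tau^2\|Y\|^2}\le\lambda^{-k}e^{2\kappa}\le n^{1-\vartheta}e^{2\kappa}.
\]
Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. Symmetrization and contraction (Lemma~\ref{lem:facts}(v)) give
\[
    \E\sup_{g\in\cG}\big(J_k(g)-\widehat J(g)\big)
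    \le\frac{2A}{\eta n}\,\E\Big\|\sum_{i=1}^n\epsilon_iL_k(\cdot,Y_i)\Big\|_\gamma
    \le\frac{2A}\eta\sqrt{\frac{\E K_k(Y,Y)}n}
    \le4e^{31\kappa}\eta .
\]
Since $\widehat J(\widehat g)\le\widehat J(u)+1/n$ and $1/n\le\eta$, we get $\E J_k(\widehat g)-J_k(u)\le5e^{31\kappa}\eta$. Combining this with \eqref{eq:semidual} and \eqref{eq:bias} proves the theorem.
\myendproof

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower_proof}

We encode sign vectors of length $m\asymp de^{-4bT}$ in covariance matrices and put almost all the target mass on a small random code. The starting point of the bridge favours sign vectors far from this code. To overcome that preference, a correction has to be atypically large on the code, and so it has to know the code.

\step{Step 1: construction.}
Let $a=1/48$. Fix $\delta\in(0,1)$ with $\delta\log(2e/\delta)\le a^2/8$, and put $C_0=(2\cdot10^8)\vee(20/\delta)$. Define
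\[
    \ell=\lceil C_0r^{-4}\rceil,\qquad
    m=\lfloor d/(2\ell)\rfloor,\qquad
    \eps=e^{-\delta^2m/3},\qquad
    M=\lceil\eps^{-3}\rceil,\qquad
    c=\delta^2/(24C_0).
\]
If $m=0$, then $Q\le e$, and the theorem is trivial for $C\ge e$. Otherwise $m\ge dr^4/(8C_0)$, so $Q\le1/\eps$.

Split the first $2m\ell$ coordinates of $y$ into $m$ pairs $(y_j',y_j'')\in\R^\ell\times\R^\ell$. Put $\xi_j(y)=y_j'^\top y_j''$, and let $\sigma(y)\in\{\pm1\}^m$ be the vector of signs of $\xi(y)$. For $\omega\in\{\pm1\}^m$, let $\Sigma_\omega$ be the block-diagonal matrix with blocks
\[
    \frac18\begin{pmatrix}3I_\ell&\omega_jI_\ell\\ \omega_jI_\ell&3I_\ell\end{pmatrix},\qquad 1\le j\le m,
\]
and with diagonal entries $1/2$ on the remaining coordinates. Its eigenvalues are $1/2$ and $1/4$. Let $\Gamma_\omega$ be the density of $\cN(0,\Sigma_\omega)$, and let $\overline\Gamma=2^{-m}\sum_\omega\Gamma_\omega$. Given a code $\omega^1,\dots,\omega^M\in\{\pm1\}^m$, we take
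\begin{equation}\label{eq:hard_target}
    \rs=\frac{1-\eps}M\sum_{i=1}^M\Gamma_{\omega^i}+\eps\,\overline\Gamma\in\cM,
    \qquad\text{so that}\qquad
    \eps\le\rs/\overline\Gamma\le2^m .
\end{equation}
Let $\cA$ be the set of sign vectors within Hamming distance $\delta m$ of the code.

Under $\Gamma_\omega$, the variables $\omega_j\xi_j$ are independent, with mean $\ell/8$ and variance $10\ell/64$. By Chebyshev's inequality, each is non-positive with probability at most $10/\ell\le\delta/2$. Hoeffding's inequality then gives
\begin{equation}\label{eq:decoding}
    \Gamma_{\omega^i}\{\sigma\notin\cA\}\le e^{-\delta^2m/2}\le\eps\qquad\text{for every }i.
\end{equation}

\step{Step 2: a reference function for the conditional laws.}
Let $D_\omega$ be the positive definite solution of $D_\omega+\tau^2D_\omega^2=\Sigma_\omega$. Its eigenvalues $s_+>s_-$ solve $s+\tau^2s^2=1/2$ and $s+\tau^2s^2=1/4$, respectively. Put $\theta=\tau^2(s_+-s_-)/2$. We have $(s_+-s_-)(1+\tau^2s_++\tau^2s_-)=1/4$, and the second factor is at most $2(1+\tau^2s_+)=1/s_+$. Also $s_+\ge(1\wedge\tau^{-1})/3$ and $\tau\ge r$. Hence
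\begin{equation}\label{eq:theta}
    \theta\ge\tau^2s_+/8\ge r^2/24 .
\end{equation}

Let $G_\omega$ be the density of $\cN(0,D_\omega)$. The determinant of $D_\omega$ does not depend on $\omega$, so $\log G_\omega(y)$ depends on $\omega$ only through the term $(s_-^{-1}-s_+^{-1})\,\omega^\top\xi(y)/2$. Therefore
\[
    G(y):=\max_\omega G_\omega(y)=G_{\sigma(y)}(y).
\]
Completing the square gives, for every measurable set $E$,
\begin{equation}\label{eq:tilt}
    \int_Ee^{\tau x^\top y}G_\omega(y)\,\dd y=R(x)\,e^{\theta\omega^\top\xi(x)}\;\cN(\tau D_\omega x,D_\omega)(E),
\end{equation}
where $R(x)>0$ depends neither on $\omega$ nor on $E$.

For a real-valued correction $h$, put $\phi_h=h+\log(\overline\Gamma/G)-(1-r^2)\tau^2\|\cdot\|^2/2$. By \eqref{eq:conditional},
\begin{equation}\label{eq:conditional_lower}
    \pi^{f^*+h}(y\,|\,x)\ \propto\ \frac{\rs(y)}{\overline\Gamma(y)}\,e^{\phi_h(y)}\,e^{\tau x^\top y}\,G(y).
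\end{equation}
We may assume that $2\eps<1$, since otherwise the theorem is trivial. Let $t_h$ be the smallest number such that the set $E_h=\{\phi_h>t_h\}$ satisfies $\overline\Gamma(E_h)\le2\eps$. Then $\overline\Gamma\{\phi_h\ge t_h\}\ge2\eps$. The set $E_h$ is determined by $h$ and does not depend on the code. In Steps 3 and 4 we prove that, for every code and every $h$,
\begin{equation}\label{eq:key}
    \TV\big(\rs,\rho_T^{f^*+h}\big)\ge1-20\eps-\frac1M\sum_{i=1}^M\Gamma_{\omega^i}(E_h).
\end{equation}

\step{Step 3: typical starting points.}
Let $\cS=\{\omega:\Gamma_\omega\{\phi_h\ge t_h\}\ge\eps\}$. By the choice of $t_h$, $|\cS|\ge\eps2^m$. Let $\cE$ be the set of vectors in $\{0,\pm1\}^m$ with at most $\delta m$ non-zero entries, so that $|\cE|\le(2e/\delta)^{\delta m}\le e^{a^2m/8}$. Put $P_\omega(x)=\cN(\tau D_\omega x,D_\omega)\{\phi_h\ge t_h\}$. We call $x$ \emph{typical} if
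\begin{itemize}
    \item[(T1)] $\|\xi(x)\|_1\ge6am\sqrt\ell$;
    \item[(T2)] $z^\top\xi(x)\le am\sqrt\ell$ for all $z\in\cE\cup\{\omega^1,\dots,\omega^M\}$;
    \item[(T3)] $\sigma(x)$ is within Hamming distance $\delta m$ of $\cS$;
    \item[(T4)] $P_\omega(x)\ge\frac14\eps^2e^{-128\theta m}$ for all $\omega\in\cS$.
\end{itemize}
We bound the probability that $Z\sim\gamma$ violates each condition.

For (T1), note that $\xi_j(Z)$ is $\cN(0,\|Z_j'\|^2)$ given $Z_j'$. Since $\E\|Z_j'\|^{-2}=1/(\ell-2)$,
\[
    \p\big(|\xi_j(Z)|\le\sqrt\ell/2\big)\le\sqrt{\frac{\ell}{2\pi(\ell-2)}}\le\frac12 .
\]
By Hoeffding's inequality, at least $m/4$ of the $|\xi_j(Z)|$ exceed $\sqrt\ell/2$, except with probability $e^{-m/8}\le\eps$. As $6a=1/8$, this gives (T1).

For (T2), let $z\in\{0,\pm1\}^m$ and $t=a/(2\sqrt\ell)$. Then $\E e^{tz^\top\xi(Z)}\le(1-t^2)^{-m\ell/2}\le e^{a^2m/4}$. By the Chernoff and union bounds, (T2) fails with probability at most $(M+|\cE|)e^{-a^2m/4}\le3e^{-a^2m/8}\le3\eps$.

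For (T3), the vector $\sigma(Z)$ is uniform on the cube. By Lemma~\ref{lem:facts}(iv), the failure probability is at most $e^{-\delta^2m}/\eps\le\eps$.

For (T4), fix $\omega\in\cS$. Since $D_\omega+\tau^2D_\omega^2=\Sigma_\omega$, we have $\E P_\omega(Z)=\Gamma_\omega\{\phi_h\ge t_h\}\ge\eps$. Hence $\gamma\{P_\omega\ge\eps/2\}\ge\eps/2$. By Lemma~\ref{lem:facts}(iii), $Z$ lies at distance less than $4\sqrt m$ from this set, except with probability $2e^{-4m}/\eps$. The Cauchy--Schwarz inequality for two Gaussian laws with the same covariance, together with \eqref{eq:theta}, gives
\[
    P_\omega(x')^2\le P_\omega(x)\,e^{\tau^2(x-x')^\top D_\omega(x-x')}\le P_\omega(x)\,e^{8\theta\|x-x'\|^2}.
\]
By a union bound over $\omega$, (T4) fails with probability at most $2^{m+1}e^{-4m}/\eps\le2\eps$.

Since $\rho_0\le2\gamma$, the starting point $X$ is typical with probability at least $1-14\eps$.

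\step{Step 4: the bridge avoids the bulk of the target.}
Let $F=\{\phi_h\le t_h\}\cap\{\sigma\in\cA\}$. By \eqref{eq:hard_target} and \eqref{eq:decoding},
\[
    \rs(F)\ge1-2\eps-\frac1M\sum_{i=1}^M\Gamma_{\omega^i}(E_h).
\]
Fix a typical $x$. Each $\omega\in\cA$ has the form $\omega^i+2z$ with $z\in\cE$, so $\omega^\top\xi(x)\le3am\sqrt\ell$ by (T2). By (T3), some $\omega^\circ\in\cS$ has the form $\sigma(x)-2z$ with $z\in\cE$. Then $(\omega^\circ)^\top\xi(x)\ge4am\sqrt\ell$ by (T1) and (T2).

We now integrate the right-hand side of \eqref{eq:conditional_lower}, using \eqref{eq:hard_target} and \eqref{eq:tilt}. On $F$ we have $G\le\sum_{\omega\in\cA}G_\omega$, so the integral over $F$ is at most
\[
    2^m\,e^{t_h}\,|\cA|\,R(x)\,e^{3a\theta m\sqrt\ell}.
\]
Since $G\ge G_{\omega^\circ}$, the integral over $\R^d$ is at least
\[
    \eps\,e^{t_h}\,R(x)\,e^{4a\theta m\sqrt\ell}\,P_{\omega^\circ}(x).
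\]
The choice of $\ell$ and \eqref{eq:theta} ensure that $a\sqrt\ell\ge272/r^2\ge128+6/\theta$. Using (T4) and $|\cA|\le2^m$, we conclude that
\[
    \pi^{f^*+h}(F\,|\,x)\le4^{m+1}\eps^{-3}\exp\big\{-\theta m(a\sqrt\ell-128)\big\}\le4^{m+1}\eps^{-3}e^{-6m}\le4\eps .
\]
Therefore $\rho_T^{f^*+h}(F)\le18\eps$, and \eqref{eq:key} follows.

\step{Step 5: choice of the code.}
Draw $\omega^1,\dots,\omega^M$ independently and uniformly.

For part (a), note that $\phi_h-h$ is a fixed function. The sets $E_h$, $h\in\cH$, thus form a class of VC dimension at most $\Pdim(\cH)\le1/\eps$. There are finitely many codes, so the first supremum below can be restricted to a countable subclass. Given the code, draw independent points $\widetilde Y_i\sim\Gamma_{\omega^i}$. Unconditionally, they are i.i.d.\ with density $\overline\Gamma$. By Jensen's inequality and Lemma~\ref{lem:facts}(vi),
\[
    \E\sup_{h}\frac1M\sum_{i=1}^M\Gamma_{\omega^i}(E_h)
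    \le\E\sup_{h}\frac1M\sum_{i=1}^M\mathbf 1\{\widetilde Y_i\in E_h\}
    \lesssim\eps+\frac1{\sqrt{\eps M}}\lesssim\eps .
\]
Some code satisfies the same bound. Since $\eps\le1/Q$, (a) follows from \eqref{eq:key}.

For part (b), generate each observation by first drawing its component in \eqref{eq:hard_target}. At most $n$ indices $i$ are used. Given the components drawn, every unused $\omega^i$ is uniform and independent of $\widehat h$. For such an index, the conditional expectation of $\Gamma_{\omega^i}(E_{\widehat h})$ is at most $2\eps$. Hence
\[
    \E\,\frac1M\sum_{i=1}^M\Gamma_{\omega^i}(E_{\widehat h})\le2\eps+\frac nM\le3\eps .
\]
We again choose a code that is no worse than the average and apply \eqref{eq:key}.
\myendproof

\appendix

\section{Proofs of the corollaries}

Both proofs use a discretized version of Theorem~\ref{th:approx}.

\begin{Lem}\label{lem:net}
Grant Assumptions \ref{as:source}--\ref{as:horizon} with $V=I_d$. For each $N$ there is a class $\cH_N$ of networks \eqref{eq:network}, independent of the target, with $\log|\cH_N|\lesssim Nd\,(\kappa+\log(eNd))$, such that some $h\in\cH_N$ satisfies \eqref{eq:oracle} with $8\Lambda$ replaced by $10\Lambda$.
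\end{Lem}

\begin{proof}
If $\|y\|^2\le3d+8\log(4N)$, then $\|K(\cdot,y)\|_*\le e^{\tau^4\|y\|^2}\le4Ne^{3\kappa}$. By the Cauchy--Schwarz inequality, $\E\|\nabla_yK(Y,y)\|\le\sqrt d\,\|K(\cdot,y)\|_*$. The map from the parameters to $\widetilde W\in L_1(\rs)$ is therefore Lipschitz on the convex set \eqref{eq:weights}. Its Lipschitz constant and the diameter of this set are bounded by a fixed polynomial in $N$, $d$, and $e^\kappa$. Hence there is a net of the stated cardinality such that rounding to it changes $\widetilde W$ by at most $N^{-1/4}$ in $L_1(\rs)$. After rounding, the $L_1$ bound in \eqref{eq:L1} holds with $4$ in place of $3$. Steps 3 and 4 of Section~\ref{sec:approx_proof} use nothing else about $\widetilde W$.
\end{proof}

\subsection{Proof of Corollary \ref{co:threshold}}

For the first claim in (i), we may assume that $\kappa=\tau^4d\le1$ and $\tau\le1/3$. Put $q(y)=r^2\tau^2\|y\|^2/2$. The zero correction is $h_w$ with $w=e^{-q}$, and then $U=We^q$. Identity \eqref{eq:KL_identity} with $f=f^*$ and Jensen's inequality give
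\[
    \KL\big(\pi^*,\pi^{f^*}\big)\le-\E\log U(Y)+\log\E U(Y).
\]
The first term is at most $\log\E[1/W(Y)]\le15\kappa$. For the second, let $\overline L=\E L(\cdot,Y)$, so that $\E W(Y)=\langle\alpha_u,\overline L\rangle_\gamma$. Since $\langle\alpha_u,1\rangle_\gamma=\E e^{-u(X)}\le1+2\|e^{-u}-1\|_\gamma$,
\[
    \E U(Y)\le1+2\|e^{-u}-1\|_\gamma+A\|\overline L-1\|_\gamma+\|W\|_*\|e^q-1\|_* .
\]
We have $\E e^{-u(Z)}\ge1$ because $\E u(Z)=0$. Thus \eqref{eq:apriori} and Lemma~\ref{lem:moments} give
\[
    \|e^{-u}-1\|_\gamma^2\le e^{60\kappa}-1,\qquad
    \|\overline L-1\|_\gamma^2=\E K(Y,Y')-1\le e^\kappa-1,\qquad
    \|e^q-1\|_*^2\le e^{2\kappa}-1 .
\]
Also $\|W\|_*\le A\sqrt H\lesssim1$ by Lemma~\ref{lem:gram}. Therefore $\KL(\pi^*,\pi^{f^*})\lesssim\sqrt\kappa\asymp\sqrt d\,e^{-2bT}$. The second claim in (i) is Theorem~\ref{th:lower}(a) with $\cH=\{0\}$.

For (ii), suppose that $de^{-4bT}=\cO(\log d)$. Take $\cH^{(d)}=\cH_N$ with $N=\lceil de^{256\kappa}\rceil=d^{\cO(1)}$. By Lemma~\ref{lem:net}, the error is at most $10d^{-1/8}$ for large $d$. If $D$ points are shattered, then $2^D\le(D+1)|\cH_N|$, so $\Pdim(\cH_N)=d^{\cO(1)}$. Conversely, suppose that $de^{-4bT}/\log d\to\infty$ along a subsequence. Then $Q$ eventually exceeds every polynomial in $d$. By Theorem~\ref{th:lower}(a) and Pinsker's inequality, the error does not tend to zero.
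\myendproof

\subsection{Proof of Corollary \ref{co:erm}}

Let $N_0=\lceil(n/d)^{8/9}\rceil$, $\cH=\bigcup_{N\le N_0}\cH_N$, and $\Phi=\cF+\cH$. Then $n^{-1}\log|\cH|\lesssim(d/n)^{1/9}\log(en)$. Put $\Delta=\min_{f\in\cF}\KL(\rs,\rho_\infty^f)$. Since $\mathsf H^2\le2$, we may assume that $\Delta\le1$. We apply Lemma~\ref{lem:net} with $\Lambda=2$ and $N=N_0\wedge\lceil\Delta^{-8/3}\rceil$. Together with \eqref{eq:excess_mass}, it gives
\[
    \min_{\varphi\in\Phi}\KL(\rs,\rho_T^\varphi)\lesssim\Delta^{1/3}+(d/n)^{1/9}.
\]
The rest is the standard argument for a finite class (see, for instance, \cite{Zhang}). Let $a_\varphi=\int(\rs\rho_T^\varphi)^{1/2}$. For each $\varphi$ with $a_\varphi>0$, the variable $a_\varphi^{-n}\prod_i(\rho_T^\varphi/\rs)^{1/2}(Y_i)$ has mean one. Its value at $\widehat\varphi$ thus has mean at most $|\Phi|$. Jensen's inequality and the definition of $\widehat\varphi$ give
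\[
    \E\,\mathsf H^2\big(\rs,\rho_T^{\widehat\varphi}\big)\le-2\,\E\log a_{\widehat\varphi}\le\min_{\varphi\in\Phi}\KL(\rs,\rho_T^\varphi)+\frac{2\log|\Phi|}n .
\]
\myendproof

\section{Auxiliary results}

\begin{Lem}\label{lem:moments}
Let $B$ be a positive semidefinite matrix. If $\|B\|\le1/4$, then $\E e^{Z^\top BZ}\le e^{2\Tr B}$. Under Assumption~\ref{as:target},
\[
    \E e^{Y^\top BY}\le e^{2\Tr(BV)}\quad\text{if }\|B\|\|V\|\le\frac14,
    \qquad
    \E K(Y,Y')^p\le e^{p^2\kappa}\quad\text{if }|p|\le\frac1{2\lambda}.
\]
\end{Lem}

\begin{proof}
The first bound follows from $(1-2t)^{-1/2}\le e^{2t}$ on $[0,1/4]$. For the second, write $\E e^{Y^\top BY}=\E e^{\sqrt2Z^\top B^{1/2}Y}\le\E e^{Z^\top B^{1/2}VB^{1/2}Z}$ and use the first. For the third, integrating out $Y'$ gives $\E K(Y,Y')^p\le\E e^{p^2\tau^4Y^\top VY/2}\le e^{p^2\tau^4\Tr V^2}\le e^{p^2\kappa}$.
\end{proof}

\begin{Lem}\label{lem:gram}
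Let $y\mapsto\psi_y\in L_2(\gamma)$ be measurable. Assume that its Gram kernel $\mathsf k(y,y')=\langle\psi_y,\psi_{y'}\rangle_\gamma$ satisfies $\E\,\mathsf k(Y,Y')^2<\infty$. Then the corresponding integral operator $\mathsf K$ on $L_2(\rs)$ is positive semidefinite. For $\alpha\in L_2(\gamma)$, the function $g(y)=\langle\alpha,\psi_y\rangle_\gamma$ satisfies, for all $\beta\in L_2(\rs)$,
\[
    \|g\|_*^2\le\|\alpha\|_\gamma^2\big(\E\,\mathsf k(Y,Y')^2\big)^{1/2},\qquad
    \langle\beta,g\rangle_*^2\le\|\alpha\|_\gamma^2\langle\beta,\mathsf K\beta\rangle_*,\qquad
    \big(\E|g(Y)|\big)^2\le\|\alpha\|_\gamma^2\,\E|\mathsf k(Y,Y')| .
\]
\end{Lem}

\begin{proof}
Suppose first that $\beta$ vanishes outside a set $\Omega_t=\{y:\|\psi_y\|_\gamma\le t\}$. Then $\Psi=\E[\beta(Y)\psi_Y]$ is well defined in $L_2(\gamma)$, and
\[
    \langle\beta,g\rangle_*=\langle\alpha,\Psi\rangle_\gamma,\qquad\|\Psi\|_\gamma^2=\langle\beta,\mathsf K\beta\rangle_* .
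\]
This proves positivity and the second inequality for such $\beta$. Taking $\beta=g\mathbf 1_{\Omega_t}$ and letting $t\to\infty$ gives the first inequality, because the operator norm is at most the Hilbert--Schmidt norm. Positivity and the second inequality then extend to all $\beta$ by density. The third inequality follows by taking $\beta=\operatorname{sign}g$.
\end{proof}

The last lemma collects the known results used above.

\begin{Lem}\label{lem:facts}
\begin{itemize}
    \item[(i)] \cite[Theorem 4.2]{Nutz}. Let $\rho_0$ and $\rs$ have finite second moments. Then they have a unique coupling with a density of the form $\rho_0(x)\rs(y)e^{\tau x^\top y-u(x)-v(y)}$, and $u\in L_1(\rho_0)$, $v\in L_1(\rs)$.
    \item[(ii)] The Maurey--Pisier inequality \cite{Pisier}. If $F\in C^1(\R^d)\cap L_1(\gamma)$, then $\E e^{F(Z)-\E F(Z)}\le\E e^{\pi^2\|\nabla F(Z)\|^2/8}$.
    \item[(iii)] \cite{Maurey}. For measurable $E\subseteq\R^d$ and $t\ge0$, it holds that $\gamma(E)\,\gamma\{x:\operatorname{dist}(x,E)\ge t\}\le e^{-t^2/4}$.
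    \item[(iv)] \cite[Proposition 2.1.1]{Talagrand}. Let $\mathsf P$ be the uniform law on $\{\pm1\}^m$, equipped with the Hamming distance. Then $\mathsf P(\cS)\,\mathsf P\{\omega:\operatorname{dist}(\omega,\cS)\ge t\}\le e^{-t^2/m}$ for every set $\cS$ and every $t\ge0$.
    \item[(v)] Symmetrization and contraction \cite[Chapters 4 and 6]{LT}. Let $\chi:\R\to\R$ be $\Lambda$-Lipschitz, let $\mathcal W$ be a separable class of integrable functions, and let $\epsilon_i$ be independent random signs. Then
    \[
        \E\sup_{w\in\mathcal W}\Big(\E\chi(w(Y))-\frac1n\sum_{i=1}^n\chi(w(Y_i))\Big)\le\frac{2\Lambda}n\,\E\sup_{w\in\mathcal W}\sum_{i=1}^n\epsilon_iw(Y_i).
    \]
    \item[(vi)] \cite[Theorem 8.3.23]{Vershynin}. Let $\mathsf P_M$ be the empirical measure of $M$ i.i.d.\ points with law $\mathsf P$. For a countable class of sets of VC dimension at most $D$, where $D\ge1$, it holds that $\E\sup_E|\mathsf P_M(E)-\mathsf P(E)|\lesssim\sqrt{D/M}$.
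\end{itemize}
\end{Lem}

\end{document}
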